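# Minimal penalties for density estimation with heavy-tailed bias weights and censoring: an integer staircase

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the penalized projection estimator of Brunel, Comte and Guilloux for a bounded density on $[0,1]$, when the inverse of the bias function has a tail of order $t^{-p}$, $p>2$. Take trigonometric or dyadic piecewise polynomial models with dimensions up to order $n$, and a penalty constant $\kappa>1$. The oracle inequality for the mean integrated squared error holds if $\kappa>\lceil 1/(p-2)\rceil$, and it fails for a power bias if $\kappa<\lceil 1/(p-2)\rceil$. With the nonrandom version of the penalty, the threshold is $p=4$ whatever $\kappa$. Under length bias, for every $\kappa$ and every density bounded away from zero and infinity, the risk is at least $n^{-1/2}$ up to a logarithmic factor. Discarding very large weights restores the oracle inequality for all $p>2$, and no estimator achieves it in general at $p=2$. The risk bounds extend to a continuous censoring law with mass beyond $1$, if the bias function is bounded below near the right end of the support.

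**AMS Classification:** 62G07; 62N01.

**Keywords.** Adaptive estimation. Biased data. Heavy tails. Lower bounds. Minimal penalty. Right-censoring.

## 1. Introduction

Suppose that a density $f$ on $[0,1]$ has to be estimated from an i.i.d. sample $X_1,\dots,X_n$ drawn from

$$f_w(x)=\frac{w(x)f(x)}{\mu},\qquad \mu=\int_0^1 wf, \tag{1}$$

where the bias function $w$ is known. Since Cox (1969), the usual correction gives $X_i$ the weight $1/w(X_i)$. Efromovich (2004) used these weights to attain the sharp minimax risk over Sobolev classes. Brunel, Comte and Guilloux (2009), BCG hereafter, project the weighted empirical measure on spaces $S_m$ of dimension $D_m$ and choose $m$ by penalization. With or without censoring, they state an oracle inequality of the form

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le C\,\mathcal R_n(f),\qquad \mathcal R_n(f)=\min_{m}\Big\{\|f-f_m\|^2+\frac{D_m}{n}\Big\}, \tag{2}$$

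where $f_m$ is the projection of $f$ on $S_m$. Their penalty contains a universal constant $\kappa$.

Both papers assume that $w$ is bounded away from zero. This excludes the length bias $w(x)=x$ and the power bias $w(x)=x^\beta$, which are the examples simulated by BCG. For a fixed model, their Remark 3.1 replaces this assumption by a fourth moment of the weights, and reports that the simulations do not suffer when even that fails. For a fixed model two moments are in fact enough, as in self-normalized importance sampling (Agapiou *et al.*, 2017). We ask what is needed when $m$ is selected. Other selection rules for biased data are studied by Comte and Rebafka (2016) and Borrajo *et al.* (2017), but we know of no sharp moment condition for any of them.

The question belongs to the theory of minimal penalties, begun by Birgé and Massart (2007) and surveyed by Arlot (2019). For direct observations, Lerasle (2012) showed that the minimal penalty is the variance term; see Lerasle *et al.* (2016) for kernels. For histograms and trigonometric spaces this means $\kappa=1$ in our normalization. In regression, Baraud (2000) gave sufficient moment conditions under which any constant above one can be used. In these results the critical constant does not depend on a tail exponent.

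We show that for the mean risk in model (1) it does. Suppose that $f$ is bounded, that the weights have tail exponent $p>2$, and that one uses trigonometric or dyadic piecewise polynomial spaces with dimensions up to order $n$. Then the range of validity of (2) is as follows.

| Penalty of BCG | (2) holds for all such $(f,w)$ if and only if |
|---|---|
| theoretical, $\kappa>1$ | $p\ge 4$ |
| empirical, $j<\kappa<j+1$ with $j\in\{1,2,\dots\}$ | $p\ge 2+1/j$ |

The empirical penalty is thus valid more widely than the quantity it estimates, but no single $\kappa$ covers all $p>2$. Both statements follow from matching upper and lower bounds on the remainder term in (2).

The integers have a simple origin. If $k$ observations with the same large weight fall close together, they contribute in proportion to $k^2$ to the contrast and to $\kappa k$ to the empirical penalty. They cause overfitting when $k>\kappa$. Such clusters are rare, but they can dominate the mean risk. Related effects are known for self-normalized sums (Logan *et al.*, 1973) and for large deviations caused by several big jumps (Rhee *et al.*, 2019). Cavalier and Golubev (2006) study the cost of rare overfitting in Gaussian inverse problems.

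Section 2 describes the models and the assumptions. Section 3 gives the results for biased data, including length bias and a lower bound valid for all estimators. Section 4 adds censoring, and Section 5 contains the proofs.

## 2. Framework

### 2.1. Projection bases and their properties

We write $\|\cdot\|$ for the norm of $\mathbb L^2([0,1])$. Let $(S_m)_{m\in\mathcal M_n}$ be linear spaces of functions on $[0,1]$, with orthonormal bases $(\varphi_\lambda)_{\lambda\in\Lambda_m}$, orthogonal projectors $\Pi_m$ and kernels $K_m(x,y)=\sum_{\lambda\in\Lambda_m}\varphi_\lambda(x)\varphi_\lambda(y)$. The upper bounds of Section 3 use only the two assumptions of BCG:

$(\mathcal H_1)$ $K_m(x,x)\le\Phi_0^2D_m$ for all $x$ and $m$.

$(\mathcal H_2)$ $S_m\subsetneq S_{m'}$ for $m<m'$, and the largest dimension $N_n$ is at most $n$.

Integrating $(\mathcal H_1)$ gives $\Phi_0\ge1$. The other results concern the following collections, each containing all its spaces up to dimension $N_n$.

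[T] *Trigonometric polynomials* of degree at most $m\ge0$, with $D_m=2m+1$ and $\Phi_0=1$.

[DP] *Piecewise polynomials* of degree at most $r$ on the $2^m$ dyadic cells, $m\geq0$, with $D_m=(r+1)2^m$ and $\Phi_0^2=r+1$.

These are the smallest admissible values of $\Phi_0$. BCG use larger ones, which only rescales $\kappa$.

For both collections and every $\varepsilon>0$, there is $c_\varepsilon\in(0,1)$ such that, for all integers $0\le l<D_m/\Phi_0^2$,

$$K_m(x,y)\ge(1-\varepsilon)\Phi_0^2D_m\quad\text{for } x,y\in I_{m,l}=\Big[\frac{l\Phi_0^2}{D_m},\frac{l\Phi_0^2+c_\varepsilon}{D_m}\Big]. \tag{3}$$

For [T], this follows from $K_m(x,y)=\sum_{|k|\le m}\cos 2\pi k(x-y)$. For [DP], the Legendre basis gives $K_m(x,x)=(r+1)^22^m$ at the left end of each cell, and (3) follows by continuity and scaling.

### 2.2. Class of densities and bias functions

Let $\mathcal P(p,M,B)$ be the set of pairs $(f,w)$ such that $f\le B$ is a density on $[0,1]$, $w>0$ almost everywhere, $\mu<\infty$, and

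$$\mathbb P\big(\mu/w(X_1)>t\big)\le Mt^{-p}\quad\text{for all }t>0. \tag{4}$$

A moment of order $p$ implies (4). For $w(x)=x^\beta$ and bounded $f$, (4) holds with $p=1+1/\beta$.

For $p>2$, put $a_n=n^{1-p/2}$ and $d_n=n^{(p-1)/2}$. For an integer $j\ge0$, define

$$\psi_{n,j}=\frac{a_n^{j+1}}{n}\sum_{D}D\,\min(1,d_n/D)^j, \tag{5}$$

where $D$ runs over the powers of two in $[1,N_n]$. Summing gives

$$\psi_{n,0}\asymp N_nn^{-p/2},\qquad \psi_{n,j}\asymp\frac{a_n^{j+1}(N_n\wedge d_n)}{n}\Big(1+\mathbf 1_{\{j=1\}}\ln_+\frac{N_n}{d_n}\Big)\quad(j\ge1). \tag{6}$$

For instance, if $j\ge2$ and $N_n\ge d_n$, then $\psi_{n,j}\asymp n^{-1/2-j(p-2)/2}$.

## 3. Biased data

### 3.1. Estimators and penalties

Given weights $\omega_i\ge0$, set

$$\hat f_m=\frac{\sum_i\omega_iK_m(X_i,\cdot)}{\sum_i\omega_i},\qquad \hat m\in\arg\min_{m\in\mathcal M_n}\big\{-\|\hat f_m\|^2+\mathrm{pen}(m)\big\}. \tag{7}$$

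The estimator is $0$ if all weights vanish. Unless stated otherwise $\omega_i=1/w(X_i)$, and (7) is then the procedure of BCG. Their *empirical* and *theoretical* penalties are respectively

$$\mathrm{pen}(m)=\kappa\Phi_0^2D_m\frac{\sum_i\omega_i^2}{(\sum_i\omega_i)^2}\qquad\text{and}\qquad \mathrm{pen}(m)=\kappa\Phi_0^2\rho\,\frac{D_m}{n}, \tag{8}$$

where $\rho=\mathbb E[\mu^2/w^2(X_1)]$.

We call the empirical penalty *trimmed* when the largest weight is left out of its numerator. In their simulations, BCG leave out the smallest 5% of the observations and add a logarithmic term to $D_m$. For increasing $w$, their penalty is then bounded by a trimmed penalty with another constant $\kappa$.

### 3.2. Risk bounds for the adaptive estimator

**Theorem 3.1.** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and let $(f,w)\in\mathcal P(p,M,B)$ with $p>2$. If $j\ge1$ is an integer and $\kappa>j$, the empirical penalty gives*

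$$\mathbb E\|\hat f_{\hat m}-f\|^2\le C\big(\mathcal R_n(f)+\psi_{n,j}\big). \tag{9}$$

*If $\kappa>1$, the theoretical penalty gives (9) with $j=0$. The constant $C$ depends only on $p,M,B,\Phi_0$ and $\kappa$.*

For noninteger $\kappa$ the remainder cannot be reduced, and the power bias is a worst case.

**Theorem 3.2.** *Consider* [T] *or* [DP]*, with $N_n\ge n^\gamma$ for some $\gamma>0$ and all large $n$. Let $w(x)=x^\beta$, let $f$ be any density with $1/B\le f\le B$, and let $\kappa>0$. There is $c>0$ such that the following hold for all large $n$.*

*(i) Let $0<\beta<1$ and $p=1+1/\beta$. Then*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\ge c\,\psi_{n,j},$$

*with $j=\lfloor\kappa\rfloor$ for the empirical penalty, and $j=0$ for the theoretical and trimmed penalties.*

*(ii) Let $\beta=1$ and $N_n\ge\sqrt{n\ln n}$. With the empirical penalty,*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\ge c\,n^{-1/2}(\ln n)^{1/2-\lfloor\kappa\rfloor}.$$

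*With the trimmed penalty, the risk is at least $cN_n/n$.*

*Each bound also holds for every smaller nonnegative penalty.*

### 3.3. The minimal constant

Say that (2) *holds at exponent $p$* if, for all $M$ and $B$, it holds on $\mathcal P(p,M,B)$ with a constant independent of $n$, $f$ and $w$.

**Corollary 3.1.** *Consider* [T] *or* [DP] *with $N_n\asymp n^\gamma$, $0<\gamma\le1$. Let $p>2$, $\kappa>1$ and*

$$\kappa^*=\max\Big(1,\ \Big\lceil\frac{\min(p-1,2\gamma)}{p-2}\Big\rceil-1\Big).$$

*With the empirical penalty, (2) holds at exponent $p$ if $\kappa>\kappa^*$ and fails if $\kappa<\kappa^*$. With the theoretical penalty, it holds if and only if $p\ge2+2\gamma$. Each failure is by a power of $n$, and occurs for $f=1$ and $w(x)=x^{1/(p-1)}$.*

For $\gamma=1$ we get $\kappa^*=\lceil1/(p-2)\rceil$. The same value is obtained with the restriction $\gamma=2/3$ of BCG as soon as $p\le7/3$.

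**Remark 3.1.** Rates of convergence are also affected. Take $\gamma=1$ and suppose that $\|f-f_m\|\le LD_m^{-\alpha}$ for all $m$. Then $\mathcal R_n(f)=O(n^{-2\alpha/(2\alpha+1)})$. In the setting of Theorem 3.2(i), the empirical penalty with $\kappa>1$ misses this rate whenever $\lfloor\kappa\rfloor(p-2)<(2\alpha-1)/(2\alpha+1)$.

**Remark 3.2.** The loss in Theorem 3.2(ii) is caused by the selection step, since for a fixed model

$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+CD_m\frac{\ln n}{n}.$$

To see this, let $W_i=\mu/X_i$ have sample mean $\overline W$. Then $\|\hat f_m-f_m\|\le\|\overline W\hat f_m-f_m\|+\Phi_0\sqrt{D_m}\,|\overline W-1|$. Outside an event of probability $O(1/n)$, on which $\|\hat f_m-f_m\|^2\le4\Phi_0^2D_m$, each $W_i$ equals $W_i\mathbf 1_{\{W_i\le n\}}$. This variable has mean $1-O(1/n)$ and second moment $O(\ln n)$.

**Remark 3.3.** When $\kappa$ is an integer, our two bounds differ by one step. For $\kappa=2$ and $\gamma=1$, inequality (2) holds if $p\ge3$ and fails if $p<5/2$. We do not settle the values in between.

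### 3.4. The boundary $p=2$

The staircase disappears if large weights are removed from the estimator as well as from the penalty. This is a variant of the weight truncation of Ionides (2008).

**Proposition 3.1.** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and let $(f,w)\in\mathcal P(p,M,B)$ with $p>2$. Use the weights $\omega_i=w(X_i)^{-1}\mathbf 1\{w(X_i)\ge n^{-1/2}\ln n\}$ and the empirical penalty with any $\kappa>1$. Then (2) holds, with $C$ depending only on $p,M,B,\Phi_0,\kappa$ and on upper and lower bounds for $\mu$.*

No procedure can be extended to $p=2$.

**Proposition 3.2.** *Consider* [T] *or* [DP] *with $N_n\to\infty$. Let $w$ be bounded, nondecreasing and positive on $(0,1]$, with $\liminf_{x\to0}w(x)/(x\ln(1/x))=0$. Then, for every sequence of estimators $\tilde f_n$,*

$$\limsup_{n\to\infty}\ \sup_{1/2\le f\le3/2}\frac{\mathbb E_f\|\tilde f_n-f\|^2}{\mathcal R_n(f)}=\infty.$$

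As an example, let $h_l=e^{-l^3}$ for $l\geq1$, and take $w=l^2h_l$ on $(h_{l+1},h_l]$ and $w=1$ on $(h_1,1]$. The proposition applies. Yet $\rho\le\frac32(1+\sum l^{-2})<4$ for all the densities considered, so the weights have a bounded second moment.

## 4. The case of biased and censored data

We now observe $Y_i=X_i\wedge C_i$ and $\delta_i=\mathbf 1_{\{X_i\le C_i\}}$. The $C_i\ge0$ are i.i.d., independent of the $X_i$, with unknown survival function $\bar G=1-G$. Let $\bar F_w$ be the survival function of $X_1$. We assume:

$(\mathcal C)$ $G$ is continuous and $c_G=\bar G(1)>0$. For some $x_0<1$, $c_F=\bar F_w(x_0)>0$ and $c_w=\inf_{[x_0,1]}w/\mu>0$.

The second part holds automatically in the setting of Theorem 3.2. Following BCG, we use the modified Kaplan–Meier estimator of Lo *et al.* (1989),

$$\hat{\bar G}(x)=\prod_{Y_{(i)}\le x}\Big(\frac{n-i+1}{n-i+2}\Big)^{1-\delta_{(i)}}.$$

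In (7) and (8), $X_i$ is replaced by $Y_i$, and

$$\omega_i=\frac{\delta_i}{w(Y_i)\hat{\bar G}(Y_i)},\qquad \rho=\mathbb EW_1^2,\qquad\text{where } W_i=\frac{\mu\,\delta_i}{w(Y_i)\bar G(Y_i)}. \tag{10}$$

For Proposition 3.1, $\omega_i$ is multiplied by $\mathbf 1\{w(Y_i)\ge n^{-1/2}\ln n\}$.

**Theorem 4.1.** *Assume $(\mathcal C)$ and consider* [T] *or* [DP]*. Then Theorem 3.1, Theorem 3.2 for the empirical and theoretical penalties, and Proposition 3.1 remain true. The constants in the upper bounds depend in addition on $c_G,c_F,c_w$. The lower bounds hold for each such $G$.*

Dimensions up to $n$ are allowed here, whereas BCG need $N_n=O(\sqrt n)$ for [T] and $N_n=O(n^{2/3})$ for [DP].

## 5. Proofs

### 5.1. Notation and tools

Until Section 5.5 we work with the weights $W_i$ of (10). Without censoring, $Y_i=X_i$ and $W_i=\mu/w(X_i)$. Since (7) and (8) are unchanged when all weights are rescaled, this covers Section 3.

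For nonnegative or bounded $t$,

$$\mathbb E[W_1t(Y_1)]=\int tf. \tag{11}$$

In particular $\mathbb EW_1=1$ and $\rho\ge1$. Under (4) with $p>2$,

$$\mathbb E[W_1^l\mathbf 1_{\{W_1>t\}}]\le Ct^{l-p},\qquad l=0,1,2. \tag{12}$$

The constants $c,C$ may change from line to line. As $\|\hat f_m\|^2\le\Phi_0^2n$, the loss is always at most $Cn$, so we may assume that $n$ is large. Put

$$g_m=\frac1n\sum_iW_iK_m(Y_i,\cdot),\qquad \chi_m=\|g_m-f_m\|,\qquad u_m=\Phi_0\sqrt{\frac{D_m}n},$$

$$\overline W=\frac1n\sum_iW_i,\qquad s^2=\frac1n\sum_iW_i^2.$$

Then $\hat f_m=g_m/\overline W$, and $\hat m$ minimizes $-\|g_m\|^2+\pi_m^2$, where $\pi_m=\overline W\sqrt{\mathrm{pen}(m)}$. For the empirical penalty $\pi_m=\sqrt\kappa\,su_m$, and for the theoretical one $\pi_m=\sqrt{\kappa\rho}\,\overline Wu_m$.

**Lemma 5.1.** *The following hold for arbitrary weights and arbitrary $\pi_m\ge0$.*

*(a) $\|g_{\hat m}-f\|\ge\max_m(\chi_m-\pi_m)$.*

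*(b) If $\chi_m\le\theta\pi_m+Z$ for all $m$, with $0<\theta<1$ and $Z\ge0$, then*

$$\|g_{\hat m}-f\|\le\frac{2}{1-\theta}\min_m\big(\|f-f_m\|+\pi_m+Z\big).$$

*Proof.* Fix $m$, and note that $\Pi_mg_{m'}=g_m$ for $m'\ge m$.

If $\hat m\le m$, then $\|g_m-g_{\hat m}\|^2=\|g_m\|^2-\|g_{\hat m}\|^2\le\pi_m^2$. Therefore

$$\chi_m-\pi_m\le\|g_{\hat m}-f_m\|\le\|g_{\hat m}-f\|\le\pi_m+\chi_m+\|f-f_m\|,$$

which gives both claims.

If $\hat m>m$, then $\Pi_m(g_{\hat m}-f)=g_m-f_m$, which gives (a). Moreover $g_{\hat m}-g_m=(I-\Pi_m)(g_{\hat m}-f_{\hat m})+(f_{\hat m}-f_m)$, so the definition of $\hat m$ yields

$$\pi_{\hat m}\le\pi_m+\|g_{\hat m}-g_m\|\le\pi_m+\chi_{\hat m}+\|f-f_m\|.$$

Under the hypothesis of (b), this implies $(1-\theta)\chi_{\hat m}\le\pi_m+\|f-f_m\|+Z$. We conclude with $\|g_{\hat m}-f\|\le\chi_{\hat m}+\|f-f_m\|$. □

Let $e_m(x)=K_m(x,\cdot)/(\Phi_0\sqrt{D_m})$. Then $\|e_m(x)\|\le1$ and $\chi_m=u_m\|T_m\|$, where

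$$T_m=n^{-1/2}\sum_i\big(W_ie_m(Y_i)-\mathbb E[W_1e_m(Y_1)]\big).$$

Also, for $\|t\|\le1$,

$$\int_0^1\langle e_m(x),t\rangle^2dx=\frac{\|\Pi_mt\|^2}{\Phi_0^2D_m}\le\frac1{D_m}. \tag{13}$$

We use four known inequalities. In the first three, $\Sigma$ is a sum of $n$ i.i.d. centered vectors $\zeta_i$ in a Euclidean space of any dimension.

(I1) *Marcinkiewicz–Zygmund.* For $q\ge2$, $\mathbb E\|\Sigma\|^q\le C_qn^{q/2}\mathbb E\|\zeta_1\|^q$.

(I2) *Pinelis (1994, Theorem 3.4).* If $\|\zeta_1\|\le b$ and $n\mathbb E\|\zeta_1\|^2\le V$, then $\mathbb P(\|\Sigma\|\ge x)\le2(eV/(bx))^{x/b}$.

(I3) *Talagrand's inequality, in the form of Bousquet (2002).* Suppose that $\|\zeta_1\|\le b$ and $n\mathbb E\langle\zeta_1,t\rangle^2\le\sigma^2$ for all $\|t\|\le1$. Then, with probability at least $1-e^{-x}$,

$$\|\Sigma\|\le\mathbb E\|\Sigma\|+\sqrt{2x(\sigma^2+2b\,\mathbb E\|\Sigma\|)}+bx/3.$$

(I4) *van de Geer (1995, Lemma 2.1).* A martingale $\mathcal N$ starting at $0$, with jumps bounded by $b$ and predictable variation bounded by $V$, satisfies $\mathbb P(\sup|\mathcal N|\ge x)\le2\exp\big(-x^2/(2V+2bx)\big)$.

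### 5.2. Proof of Theorem 3.1

Set $s_0=\sqrt\rho$, and $s_j=\sqrt j\,s$ for $j\ge1$. The main step is the following lemma.

**Lemma 5.2.** *For $j\ge0$ and $\varepsilon>0$, the variable $Z=\max_m(\chi_m-(1+\varepsilon)s_ju_m)_+$ satisfies $\mathbb EZ^2\le C(1/n+\psi_{n,j})$.*

*Proof.* We may take $\varepsilon\le1/2$ and prove the claim with $1+C_1\varepsilon$ in place of $1+\varepsilon$, where $C_1$ is a numerical constant.

*Step 1: negligible events.* Fix $q\in(2,p)$ and put $k_0=3q/(q-2)$. Call a family of events $E_m$ *negligible* if $\mathbb P(E_m)\le CD_m^{-k_0}$. By (I1), $\mathbb E\|T_m\|^q\le C$. The $D_m$ are distinct integers, so Hölder's inequality gives

$$\sum_m\mathbb E[\chi_m^2\mathbf 1_{E_m}]\le\frac Cn\sum_mD_m^{-2}\le\frac Cn \tag{14}$$

for any negligible family. Since $D_m\le n$, events of probability $O(n^{-k_0})$ are negligible.

*Step 2: three sizes of weights.* Let $\eta=(p-2)\varepsilon/(8k_0)$. Call the index $i$ *heavy* if $W_i>\eta\sqrt n$. Otherwise call it *light* if $W_i\le D_m^{1/4}$, and *medium* if $W_i>D_m^{1/4}$. Write

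$$T_m=T_m^{(1)}+T_m^{(2)}+H_m-\mathbb EH_m,\qquad H_m=n^{-1/2}\sum_{i\text{ heavy}}W_ie_m(Y_i),$$

where $T_m^{(1)}$ and $T_m^{(2)}$ are the centered light and medium parts. By (12), $\|\mathbb EH_m\|\le Ca_n\le\varepsilon$.

Fix an integer $J\ge2k_0/(p-2)$, and let $Q=n^{-1}\sum_{i\text{ heavy}}W_i^2$. We claim that the following hold outside a negligible event $E_m$.

(a) There are at most $J$ heavy indices.

(b) $s^2\ge\rho-\varepsilon+Q$.

(c) $\|T_m^{(2)}\|\le\varepsilon$.

(d) $\|T_m^{(1)}\|\le\sqrt\rho+\varepsilon$.

(e) $|\langle T_m^{(1)},e_m(Y_i)\rangle|\le\varepsilon/\sqrt J$ for every heavy $i$.

Each index is heavy with probability at most $Ca_n/n$. So (a) fails with probability at most $(Ca_n)^J=O(n^{-k_0})$.

For (b), use (12) to choose a constant $t$ with $\mathbb E[W_1^2\mathbf 1_{\{W_1>t\}}]\le\varepsilon/2$. Then apply Hoeffding's inequality to the variables $W_i^2\mathbf 1_{\{W_i\le t\}}$.

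For (c), apply (I2) with $b=2\eta$ and $V=CD_m^{-(p-2)/4}$. The resulting bound is $CD_m^{-(p-2)\varepsilon/(8\eta)}=CD_m^{-k_0}$.

For (d), we have $\mathbb E\|T_m^{(1)}\|\le\sqrt\rho$. Since $D_m\le n$, the summands are bounded by $b=2D_m^{-1/4}$. By (11) and (13), we can take $\sigma^2=BD_m^{-3/4}$ in (I3). Hence (d) fails with probability at most $\exp(-cD_m^{1/4})$.

For (e), condition on $(Y_i,W_i)$ with $i$ heavy. The scalar product is then a term of modulus at most $n^{-1/2}$, plus a sum of $n-1$ independent centered variables with the same bounds $b$ and $\sigma^2$. By Bernstein's inequality and a union bound over $i$, (e) fails with probability at most $Ca_n\exp(-cD_m^{1/4})$.

*Step 3: neighborhoods.* Let $D$ be a power of two and $\tau=\varepsilon/J$. Write $x\sim_Dy$ if $|\langle e_m(x),e_m(y)\rangle|>\tau$ for some $m$ with $D\le D_m<2D$. We claim that

$$\mathrm{Leb}\{y:y\sim_Dx\}\le C/D\quad\text{for every }x. \tag{15}$$

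For these $m$, $K_m(x,x)$ lies in $[0,2\Phi_0^2D]$. Split them into at most $1+16/\tau^2$ groups, within each of which $K_m(x,x)$ varies by at most $\tau^2\Phi_0^2D/8$. If $m<m'$ belong to one group, then $K_{m'}-K_m$ is a projection kernel, and the Cauchy–Schwarz inequality gives

$$|K_{m'}(x,y)-K_m(x,y)|\le\tau\Phi_0^2D/2\quad\text{for all }y.$$

Choose one representative in each group. If $y\sim_Dx$, then $|K_m(x,y)|>\tau\Phi_0^2D/2$ for some representative $m$. Since $\int K_m(x,y)^2dy=K_m(x,x)\le2\Phi_0^2D$, Chebyshev's inequality gives (15).

*Step 4: small clusters.* Form a graph on the heavy indices by joining $i$ and $l$ when $Y_i\sim_DY_l$. Let $\Gamma_D$ be the event that some connected component has more than $j$ vertices. For $j=0$, this just says that a heavy index exists.

Let $D\le D_m<2D$, and work outside $E_m\cup\Gamma_D$. In the expansion of $\|H_m\|^2$, pairs from the same component contribute at most $jQ$. The other pairs contribute at most $\tau JQ=\varepsilon Q$. By (a) and (e),

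$$2|\langle T_m^{(1)},H_m\rangle|\le2\varepsilon\sqrt Q\le\varepsilon(1+Q).$$

Hence

$$\|T_m^{(1)}+H_m\|^2\le(1+4\varepsilon)\rho+(j+2\varepsilon)Q.$$

If $j=0$, then $Q=0$. If $j\ge1$, then (b) gives $s_j^2\ge\rho-\varepsilon+jQ$. In both cases, (c) and $\rho\ge1$ yield $\|T_m\|\le(1+C_1\varepsilon)s_j$.

On $\Gamma_D\setminus E_m$ we still have $\|T_m\|^2\le C(1+s^2)$, by (a), (c) and (d). Together with (14), this gives

$$\mathbb EZ^2\le\frac Cn+C\sum_D\frac Dn\,\mathbb E\big[(1+s^2)\mathbf 1_{\Gamma_D}\big]. \tag{16}$$

*Step 5: large clusters.* By (11), (12) and (15), uniformly in $x$,

$$\mathbb P(W_1>\eta\sqrt n,\ Y_1\sim_Dx)\le C\min\Big(\frac{a_n}n,\frac1{D\sqrt n}\Big)=Cz,\qquad z=\frac{a_n}n\min\Big(1,\frac{d_n}D\Big).$$

On $\Gamma_D$ the graph contains a tree with $j+1$ vertices. There are at most $Cn^{j+1}$ possible labelled trees. Fix one, and let $F$ be the event that the graph contains it.

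Root the tree at any of its vertices $i$, and integrate out the other vertices leaf by leaf. Using (12) at the root, we get

$$\mathbb P(F)\le C\frac{a_n}nz^j,\qquad \mathbb E[W_i^2\mathbf 1_F]\le Ca_nz^j.$$

For $i$ outside the tree, $\mathbb E[W_i^2\mathbf 1_F]=\rho\,\mathbb P(F)$. Therefore $\mathbb E[(1+s^2)\mathbf 1_F]\le C(a_n/n)z^j$. Summing over trees gives

$$\mathbb E\big[(1+s^2)\mathbf 1_{\Gamma_D}\big]\le Ca_n^{j+1}\min(1,d_n/D)^j.$$

Inserting this bound in (16) proves the lemma. □

To prove the theorem, choose $\varepsilon\le1/4$ such that

$$\theta=\frac{1+\varepsilon}{1-\varepsilon}\sqrt{\frac{j\vee1}{\kappa}}<1.$$

Since $W_i\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ and Chernoff's method give $\mathbb P(\overline W<1-\varepsilon)\le e^{-n\varepsilon^2/(2\rho)}$. This event contributes $O(1/n)$ to the risk. On its complement, $\chi_m\le\theta\pi_m+Z$ for all $m$, and

$$\|\hat f_{\hat m}-f\|\le2\|g_{\hat m}-f\|+2|\overline W-1|\,\|f\|.$$

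Finally $\mathbb E\pi_m^2\le CD_m/n$ and $\mathbb E(\overline W-1)^2\le\rho/n$. Lemmas 5.1(b) and 5.2 now give (9). □

### 5.3. Proofs of Theorem 3.2 and Corollary 3.1

If $\beta<1$, put $\ell_n=1$. If $\beta=1$, put $\ell_n=\ln n$, and define $\psi_{n,j}$ by (5) with $a_n=1/\ln n$ and $d_n=\sqrt{n\ln n}$. Let $j$ be attached to each penalty as in part (i). Both parts of the theorem follow from

$$\mathbb E\|\hat f_{\hat m}-f\|^2\ge c\,\ell_n\psi_{n,j}. \tag{17}$$

Let $k=j+1$. For the empirical penalty $k>\kappa$, so we can fix $\varepsilon\in(0,1/2)$ with

$$k\sqrt{1-\varepsilon}>\sqrt{\kappa k}\,(1-\varepsilon)^{-2}. \tag{18}$$

For the other penalties, $k=1$ and we take $\varepsilon=1/4$.

For a constant $A$ chosen below, define $h$ by $\mu h^{-\beta}=A\sqrt{n\ell_n}$. Then $h\asymp1/d_n$, $nh^{1+\beta}\asymp a_n\to0$ and $h\sqrt n\to0$. Call $i$ *special* if $\delta_i=1$ and $Y_i\le h$. This has probability $O(a_n/n)$.

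*Step 1: the probability of a cluster.* Let $F_m$ be the event that exactly $k$ indices are special and that, for some $l$, they all satisfy $Y_i\in I_{m,l}\cap[(1-\varepsilon)h,h]$. On $[(1-\varepsilon)h,h]$, uncensored observations have a subdensity of order $a_n/(nh)$.

If $hD_m\le c_\varepsilon$, this interval lies in $I_{m,0}$, and $\mathbb P(F_m)\ge ca_n^k$. If $hD_m\ge4\Phi_0^2/\varepsilon$, it contains at least $chD_m$ of the disjoint intervals $I_{m,l}$, and $\mathbb P(F_m)\ge c\,hD_m\,(a_n/(hD_m))^k$. In both cases,

$$\mathbb P(F_m)\ge c\,a_n^{j+1}\min(1,d_n/D_m)^j. \tag{19}$$

*Step 2: the loss caused by a cluster.* Condition on the special indices and their values, in a configuration belonging to $F_m$. The other observations are i.i.d., with the law of an observation conditioned not to be special. Write $T_m=H_m+R_m$, where now

$$H_m=n^{-1/2}\sum_{i\text{ special}}W_ie_m(Y_i).$$

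By (11), the conditional mean of $R_m$ has norm at most $\sqrt n\,(Bh+O(1/n))=o(1)$. The conditional second moment of a nonspecial weight is at most $2\mu Bc_G^{-1}\int_h^1x^{-\beta}dx\le C\ell_n$, where $c_G=1$ without censoring. The same estimates apply when $e_m$ is replaced by the constant $1$.

By Markov's inequality, there is an event $F_m'\subset F_m$ with $\mathbb P(F_m')\ge\mathbb P(F_m)/2$, on which

$$\|R_m\|\le C_2\sqrt{\ell_n},\qquad \frac1n\sum_{i\text{ not special}}W_i^2\le C_2^2\ell_n,\qquad|\overline W-1|\le C\sqrt{\ell_n/n}.$$

For $n$ large, the constant $C_2$ does not depend on $A$.

On $F_m$, the special weights lie between $A\sqrt{n\ell_n}$ and $(1-\varepsilon)^{-2}A\sqrt{n\ell_n}$, because $\bar G(h)\to1$. By (3), we get on $F_m'$

$$\|T_m\|\ge\big(k\sqrt{1-\varepsilon}\,A-C_2\big)\sqrt{\ell_n},\qquad s\le\big(\sqrt k\,(1-\varepsilon)^{-2}A+C_2\big)\sqrt{\ell_n}.$$

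For the empirical penalty, (18) allows us to fix $A$ so large that

$$\chi_m-\pi_m\ge3\sqrt{\ell_n}\,u_m\quad\text{on }F_m'. \tag{20}$$

For the theoretical and trimmed penalties, $\pi_m/(\sqrt{\ell_n}\,u_m)$ is bounded on $F_m'$ by a constant independent of $A$. So (20) holds for large $A$ in these cases too. It remains true for any smaller penalty.

Assume now that $D_m\ge(\ln n)^{11}$. By Lemma 5.1(a), on $F_m'$,

$$\overline W\,\|\hat f_{\hat m}-f\|\ge\|g_{\hat m}-f\|-|\overline W-1|\,\|f\|\ge2\sqrt{\ell_n}\,u_m.$$

As $\overline W\le2$, the squared loss is at least $\ell_nD_m/n$ on $F_m'$.

*Step 3: summation over scales.* For each power of two $D\in[(\ln n)^{11},N_n]$, choose a model $m(D)$ with $D\le D_{m(D)}<2D$. Keep those $D$ for which (19) was proved. A sum of distinct powers of two is at most twice its largest term, so

$$\|\hat f_{\hat m}-f\|^2\ge\frac{\ell_n}{2n}\sum_{D\text{ kept}}D\,\mathbf 1_{F'_{m(D)}}.$$

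Take expectations and use (19). The values of $D$ missing from the sum in (5) are those below $(\ln n)^{11}$ and a bounded number with $D\asymp d_n$. Their terms add up to $O(N_n\wedge d_n)$, and one of the kept terms has this order. This proves (17). □

For Corollary 3.1, formula (6) shows that for $j\ge1$,

$$\psi_{n,j}=O(1/n)\iff(j+1)(p-2)\ge\min(p-1,2\gamma).$$

The logarithm causes no exception, since equality with $j=1$ forces $N_n=O(d_n)$. Likewise, $\psi_{n,0}=O(1/n)$ if and only if $p\ge2+2\gamma$. When these conditions fail, $n\psi_{n,j}$ grows at least like a power of $n$.

If $\kappa>\kappa^*$, apply Theorem 3.1 with $j=\kappa^*$. If $\kappa<\kappa^*$, apply Theorem 3.2(i) to $f=1$, for which $\mathcal R_n(f)=O(1/n)$. The theoretical penalty is treated in the same way with $j=0$. □

### 5.4. Proofs of Propositions 3.1 and 3.2

*Proposition 3.1.* In the proof of Lemma 5.2, redefine the heavy indices as the discarded ones, that is, those with $w(Y_i)<n^{-1/2}\ln n$. For large $n$, all other indices satisfy $W_i\le\eta\sqrt n$. By (12),

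$$\sqrt n\,\mathbb E[W_1\mathbf 1_{\{1\text{ heavy}\}}]\le C\sqrt n\,(n^{-1/2}\ln n)^{p-1}\to0. \tag{21}$$

With the truncated weights, the normalized error is $T_m^{(1)}+T_m^{(2)}-\mathbb EH_m$, and $\|\mathbb EH_m\|\le\varepsilon$ by (21). Step 1 and properties (b), (c) and (d) are unchanged, with $Q=0$.

The conclusion of Lemma 5.2 therefore holds with $j=1$ and $\mathbb EZ^2\le C/n$. By (21), the mean of a truncated weight is $1-o(n^{-1/2})$, so the end of Section 5.2 applies as well. □

*Proposition 3.2.* We use the two-point argument of Lepski (1990) and Brown and Low (1996). Suppose that the ratio in the statement stays bounded. Fix $L\ge1$ and let $\mu_0=\int w$. By assumption, there are arbitrarily small $h$ with

$$4L^2w(h)/(h\mu_0)\le\tfrac12\ln(1/h).$$

For such an $h$, put

$$\phi=\mathbf 1_{[0,h/2)}-\mathbf 1_{[h/2,h)},\qquad \vartheta=\frac{L}{h\sqrt n},\qquad f^{(0)}=1,\qquad f^{(1)}=1+\vartheta\phi.$$

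Take $n$ so large that $\vartheta\le1/2$ and $N_n\ge L/h$.

We have $\|\phi-\Pi_m\phi\|^2\le C/D_m$, uniformly in $h$. Indeed, the Fourier coefficients of $\phi$ are $O(1/|k|)$, and at most two dyadic cells contain a jump. Choosing $D_m\asymp L/h$ gives

$$\mathcal R_n(f^{(1)})\le\frac{CL}{nh},\qquad\text{while}\qquad\mathcal R_n(f^{(0)})\le\frac Cn,\qquad\|f^{(1)}-f^{(0)}\|^2=\frac{L^2}{nh}.$$

The likelihood ratio of one observation is $(1+\vartheta\phi)/(1+\vartheta\,\mathbb E_0\phi(X_1))$. Under $\mathbb P_0$, its second moment is at most $1+4\vartheta^2hw(h)/\mu_0$. For the whole sample, the second moment is therefore at most $h^{-1/2}$.

Let $F=\{\|\tilde f_n-f^{(0)}\|^2\ge L^2/(4nh)\}$. Markov's inequality gives $\mathbb P_0(F)\le Ch$. The Cauchy–Schwarz inequality then gives $\mathbb P_1(F)\le Ch^{1/4}\le1/2$ for small $h$. Hence the risk at $f^{(1)}$ is at least $L^2/(8nh)\ge cL\,\mathcal R_n(f^{(1)})$. As $L$ is arbitrary, this is a contradiction. □

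### 5.5. Proof of Theorem 4.1

We first record a majorant property, which for [T] is classical (Montgomery, 1994, Chapter 7). If $|\alpha_i|\le\omega_i$ for all $i$, then

$$\Big\|\sum_i\alpha_iK_m(x_i,\cdot)\Big\|\le C\Big\|\sum_i\omega_iK_m(x_i,\cdot)\Big\|. \tag{22}$$

For [DP], the square of the left side is at most $(r+1)^22^m\sum_I(\sum_{x_i\in I}\omega_i)^2$, where $I$ runs over the cells. This is $(r+1)^2$ times the squared norm of the projection of $\sum_i\omega_iK_m(x_i,\cdot)$ on histograms.

For [T], let $\mathsf F_L(x)=\sin^2(\pi Lx)/(L\sin^2\pi x)$ be the Fejér kernel, with Fourier coefficients $(1-|k|/L)_+$. It satisfies $0\le\mathsf F_{2L}\le2\mathsf F_L$. With $L=m+1$, the square of the left side of (22) is at most

$$2\sum_{i,l}\alpha_i\alpha_l\mathsf F_{2L}(x_i-x_l)\le4\sum_{i,l}\omega_i\omega_l\mathsf F_L(x_i-x_l)\le4\Big\|\sum_i\omega_iK_m(x_i,\cdot)\Big\|^2.$$

A prime now marks quantities computed from the weights $W_i'=\mu\delta_i/(w(Y_i)\hat{\bar G}(Y_i))$.

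**Lemma 5.3.** *Under $(\mathcal C)$, there are a variable $\xi\geq1$ with $\mathbb P(\xi>y)\le Ce^{-cy^2}$ and an event $\Omega$ with $\mathbb P(\Omega^c)\le C\exp(-cn^{1/50})$ such that, on $\Omega$, for large $n$ and all $m$,*

$$|\chi_m'-\chi_m|\le n^{-1/6}\chi_m+C\xi D_m^{-1/10}u_m,$$

$$|s'-s|\le n^{-1/12}(1+s),\qquad|\overline{W'}-\overline W|\le C\xi\,n^{-1/2}(1+\overline W).$$

*The same holds for the truncated weights.*

*Proof. Step 1: the error of $\hat{\bar G}$.* For $v\in(0,1]$, let

$$t_v=\max\{x:\bar F_w(x)\ge v\},\qquad\Delta(v)=\sup_{x\le t_v}|\bar G(x)/\hat{\bar G}(x)-1|.$$

Let $R(x)=\#\{i:Y_i\ge x\}$ and $R_0=c_Gnv/2$. By Chernoff's bound, $\mathbb P(R(t_v)<R_0)\le e^{-R_0/4}$.

Let $N^c$ be the counting process of the censored observations, and $\Lambda=-\ln\bar G$. On $[0,1]$, the process

$$\mathcal N(x)=\int_0^x\mathbf 1_{\{R\ge R_0\}}\Big(\frac{dN^c}R-d\Lambda\Big)$$

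is a martingale with jumps at most $1/R_0$ and predictable variation at most $\ln(1/c_G)/R_0$.

Now $-\ln\hat{\bar G}(x)=\int_0^x\ln(1+1/R)\,dN^c$. So if $R(t_v)\ge R_0$, the function $\ln(\bar G/\hat{\bar G})$ differs from $\mathcal N$ on $[0,t_v]$ by at most $\sum_{l\ge R_0}1/(2l^2)\le1/R_0$. By (I4),

$$\mathbb P(\Delta(v)>y)\le Ce^{-cnvy^2},\qquad0<y\le1. \tag{23}$$

Here we may assume $1/R_0\le y/4$, because otherwise (23) is trivial for large $C$.

*Step 2: the event $\Omega$.* Let $v_l=2^{-l}$ for $0\le l\le L$, where $n^{-4/5}\le v_L<2n^{-4/5}$. Put

$$\xi=1\vee\max_{l\le L}\sqrt n\,v_l^{3/5}\big(\Delta(v_l)\wedge1\big).$$

By (23), $\mathbb P(\xi>y)\le C\sum_l\exp(-cy^22^{l/5})\le Ce^{-cy^2}$ for $y\ge1$.

Let $\Omega$ be the event that $\xi\le n^{1/100}$ and that $\#\{i:Y_i>t_{v_l}\}\le2nv_l$ for all $l\le L$. Chernoff's bound gives the stated estimate of $\mathbb P(\Omega^c)$. On $\Omega$, for all $l\le L$,

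$$\Delta(v_l)\le\xi n^{-1/2}v_l^{-3/5}\le n^{-1/100}.$$

*Step 3: decomposition of the weights.* We show that on $\Omega$, for each $D\in[1,n]$, we can write $W_i'-W_i=\Delta_iW_i+U_i$ with

$$\max_i|\Delta_i|\le C\xi D^{3/10}n^{-1/2},\qquad\sum_i|U_i|\le C\xi\sqrt n\,D^{-1/10}. \tag{24}$$

Let $l_0$ be the first $l$ with $v_l\le c_FD^{-1/2}$. For large $n$, $l_0\le L$. If $Y_i\le t_{v_{l_0}}$, take $\Delta_i=\bar G(Y_i)/\hat{\bar G}(Y_i)-1$ and $U_i=0$. This gives the first bound.

Otherwise take $\Delta_i=0$. In this case $Y_i>x_0$, so $W_i\le C$. The observations in $(t_{v_{l_0}},t_{v_L}]$ contribute to $\sum|U_i|$ at most

$$C\sum_{l>l_0}nv_{l-1}\,\xi n^{-1/2}v_l^{-3/5}\le C\xi\sqrt n\,D^{-1/5}.$$

There remain $R^*\le4n^{1/5}$ observations beyond $t_{v_L}$. For these, the product formula gives

$$\hat{\bar G}(Y_i)\ge\frac{\hat{\bar G}(t_{v_L})}{R^*+1}\ge\frac{c_G}{2(R^*+1)}.$$

They contribute at most $Cn^{2/5}\le C\sqrt n\,D^{-1/10}$, which proves (24).

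Take $D=D_m$ in (24). By (22),

$$\|g_m'-g_m\|\le C\max_i|\Delta_i|\,(\|f\|+\chi_m)+\frac{\Phi_0\sqrt{D_m}}n\sum_i|U_i|.$$

Since $\xi\le n^{1/100}$ and $D_m\le n$, this gives the first inequality of the lemma. The other two follow from (24) with $D=n$ and $D=1$ respectively. Truncation multiplies $W_i$ and $W_i'$ by the same indicator, so it preserves (24). □

*Upper bounds.* The event $\Omega^c$ contributes $O(1/n)$ to the risk. By distinguishing whether or not $C\xi D_m^{-1/10}\le\varepsilon$, we get

$$C\xi D_m^{-1/10}u_m\le\varepsilon u_m+C'\xi^5/\sqrt n.$$

On $\Omega\cap\{\overline W\ge1-\varepsilon\}$ we have $s\ge\overline W\ge1/2$ and $\overline{W'}\ge1-2\varepsilon$. On this event, Lemmas 5.2 and 5.3 give, for large $n$ and all $m$,

$$\chi_m'\le(1+5\varepsilon)s_j'u_m+Z',\qquad Z'=2Z+C'\xi^5/\sqrt n,$$

where $s_0'=\sqrt\rho$. We have $\mathbb EZ'^2\le C(1/n+\psi_{n,j})$. Lemma 5.3 also gives $\mathbb E[s'^2\mathbf 1_\Omega]\le C$ and $\mathbb E[(\overline{W'}-1)^2\mathbf 1_\Omega]\le C/n$. With $\varepsilon$ small enough, we conclude as in Section 5.2. The same argument applies to Proposition 3.1, without the term $\psi_{n,j}$.

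*Lower bounds.* In Section 5.3, replace $F_m'$ by $F_m'\cap\Omega\cap\{\xi\le\ln n\}$. The probability removed is smaller than any power of $1/n$, so the order of the lower bound (19) is preserved.

On this event $\chi_m\le C\sqrt{\ell_n}\,u_m$ and $s\le C\sqrt{\ell_n}$. Since $D_m\ge(\ln n)^{11}$, Lemma 5.3 shows that $|\chi_m'-\chi_m|$, $|\pi_m'-\pi_m|$ and $|\overline{W'}-1|$ are all $o(\sqrt{\ell_n}\,u_m)$, uniformly in $m$. It also gives $\overline{W'}\le2$. Thus (20) holds for the primed quantities with $3-o(1)$ in place of $3$, and the rest of the proof is unchanged. □
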